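\documentclass[11pt,reqno]{amsart}
\usepackage{amsfonts,amssymb,a4wide,url}
\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{problem}[defi]{Problem}
\theoremstyle{remark}
\newtheorem{rem}[defi]{Remark}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathfrak{H}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\am}{am}

\begin{document}

\title[Arrow's condition under partial information]{The Limits of Arrow's Condition in Markov Regime-Switching Stochastic Differential Games with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how far the concavity hypothesis of the sufficient maximum principle can be weakened for regime-switching games with partial information and compact convex control sets. First, we prove that a mixture form of Arrow's condition suffices for forward-backward games. We also prove that no other set of Hamiltonians of the forward state and the control guarantees optimality. Second, we assume that the state derivatives of the Hamiltonians distinguish the controls. For a scalar control, the mixture condition then reduces to joint concavity, once dominated controls are deleted and the others are relabelled. We give two examples. A smooth game with an arbitrarily short information delay meets all hypotheses of the Arrow-type theorem of Menoukeu-Pamen and Momeya, yet has no Nash equilibrium. An analytic Hamiltonian with a two-dimensional control satisfies the mixture condition, yet no change of the control variable makes it concave.
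\end{abstract}

\maketitle

\section{Introduction}

An economic agent seldom knows the current state of the economy. She may learn it late, or not at all. The maximum principle then tells her to maximize the conditional expectation of a Hamiltonian, and some concavity is needed to conclude that the resulting control is optimal. Two hypotheses are classical. Mangasarian \cite{Ma} requires the Hamiltonian to be jointly concave in the state and the control. Arrow \cite{AK} requires only that its maximum over the control be concave in the state. With full information, the second hypothesis is much weaker than the first.

Sufficient maximum principles with full information are available for jump-diffusions \cite{FOS} and for regime-switching models \cite{Do,ZES}. With partial information, joint concavity still suffices; see \cite{BO,TM}. Building on \cite{OS}, Menoukeu-Pamen and Momeya \cite[Theorem 3.1]{MM} state a sufficient maximum principle for regime-switching forward-backward games under an Arrow-type hypothesis. In abridged notation, they require that
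\begin{equation}\label{MMcond}
x\longmapsto \operatorname*{ess\,sup}_{u}E\big[H(t,x,u)\,\big|\,\mathcal E_t\big]\quad\text{be concave,}
\end{equation}
where $\mathcal E_t$ is the information of the player. We show that this statement fails for every positive information delay. The game may even have no Nash equilibrium (Theorem \ref{thm:delay}).

Our main purpose is to find out how much of Arrow's improvement survives. We work with compact convex control sets, and we call a set of Hamiltonians \emph{sufficient} if the maximum principle yields a best response whenever the Hamiltonian stays in that set. We prove that a set of functions of the forward state and the control is sufficient if and only if all the functions
\[
(x_1,\dots,x_N)\longmapsto\max_u\sum_{n=1}^N\mu_nH_n(x_n,u),\qquad \mu_n\ge0,
\]
formed from its members are concave (Theorems \ref{thm:suff} and \ref{thm:conv}). The ``if'' part also covers Hamiltonians that depend on the backward variables.

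This condition looks like Arrow's, but it is much more rigid. Assume that the state derivatives of the Hamiltonians distinguish the controls. Our central result, Theorem \ref{thm:rigid}, says that for a scalar control, as in \cite{MM}, the condition is \emph{Mangasarian's condition}, up to deleting dominated controls and making one continuous increasing change of the control variable. No differentiability in the control is needed. Thus, within this framework, the theorem based on joint concavity admits only these two trivial improvements. The restriction on the dimension is sharp: Theorem \ref{thm:hyp} gives a sufficient Hamiltonian with a two-dimensional control that cannot be made concave.

Several ideas come from convex analysis and mathematical economics. The midpoint property used below is a form of Fan's concave-likeness \cite{Fan}, and we break ties with strictly positive weights in the manner of \cite{ABB}. The closest earlier result to Theorem \ref{thm:rigid} that we know is due to Hart \cite{Hart}. He shows that a finite family of $C^2$ functions of one variable, all of whose weighted averages are single-peaked, is essentially a reparametrized family of strictly concave functions; see also \cite{QS}. Lemma \ref{lem:conc} is a counterpart for infinite families of continuous functions, and its proof adapts Debreu's construction of least concave utilities \cite{De}. In our problem, single-peakedness in the control has to be derived from concavity in the state, and the conclusion concerns both variables jointly.

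Section \ref{sec:model} describes the game and the problem. Section \ref{sec:mp} states the maximum principle, its converse and the equivalent forms of its hypothesis. Section \ref{sec:app} contains the two examples, and Section \ref{sec:concl} concludes. The theorems of Section \ref{sec:mp} are proved in the Appendix.

\section{Model and Problem Formulation}\label{sec:model}

We use the model of \cite{MM} in a condensed notation. Fix $T>0$. Let $\alpha$ be an irreducible Markov chain on $\{1,\dots,D\}$ with rates $\lambda_{nj}$ and any initial law. Let $\widetilde\Phi_j$ be the compensated number of its jumps into $j$. Let $B$ be a Brownian motion, and let $\widetilde N_\alpha$ be a compensated jump measure with compensator $\nu_{\alpha(t-)}(\dd\zeta)\dd t$ and no jump in common with $\alpha$. These processes generate the augmented filtration $(\mathcal F_t)$.

Put $\mathbb K=\R\times L^2(\nu_1+\dots+\nu_D)\times\R^D$. For $z=(z_0,k,v)$ and $z'=(z_0',k',v')$ in $\mathbb K$, write
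\begin{align*}
z\cdot\dd M&=z_0\,\dd B+\int k(\zeta)\widetilde N_\alpha(\dd\zeta,\dd t)+\sum_jv_j\,\dd\widetilde\Phi_j,\\
\langle z,z'\rangle_n&=z_0z_0'+\int kk'\,\dd\nu_n+\sum_{j\ne n}\lambda_{nj}v_jv_j'.
\end{align*}

Player $i\in\{1,2\}$ has a subfiltration $\mathcal E^{(i)}_t\subset\mathcal F_t$ and a compact convex control set $U_i\subset\R^{m_i}$ with more than one point. Her admissible controls are the $\mathcal E^{(i)}$-predictable processes with values in $U_i$. For $u=(u_1,u_2)$, the state equations are
\begin{equation}\label{state}
\left\{
\begin{aligned}
\dd X&=b(t,X,\alpha,u)\,\dd t+\Sigma(t,X,\alpha,u)\cdot\dd M,& X(0)&=x_0\in\R,\\
\dd Y_i&=-g_i(t,X,\alpha,Y_i,Z_i,u)\,\dd t+Z_i\cdot\dd M,& Y_i(T)&=h_i(X(T),\alpha(T)).
\end{aligned}\right.
\end{equation}
Here $\Sigma=(\sigma,\gamma,\eta)$ and $Z_i$ take values in $\mathbb K$, and left limits are understood in the integrands. Player $i$ maximizes
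\[
J_i(u)=E\Big[\int_0^Tf_i(t,X,\alpha,u)\,\dd t+\varphi_i(X(T),\alpha(T))+\psi_i(Y_i(0))\Big].
\]
The coefficients are measurable in time. They and their first derivatives in the state variables are continuous in the states and controls. We assume that \eqref{state} is uniquely solvable and that the terms of $J_i$ are integrable. A \emph{Nash equilibrium} is a pair of admissible controls, each of which is a best response to the other.

Fix a pair $\widehat u$ and one player, and drop her index. Her Hamiltonian in regime $n$ is
\[
H=f+ag+pb+\langle q,\Sigma\rangle_n .
\]
Her adjoint processes along $\widehat u$, which we assume to exist, satisfy
\begin{equation}\label{adjoint}
\left\{
\begin{aligned}
\dd A&=\partial_yH\,\dd t+\nabla_zH\cdot\dd M,&A(0)&=\psi'(\widehat Y(0)),\\
\dd p&=-\partial_xH\,\dd t+q\cdot\dd M,&p(T)&=(\partial_x\varphi+A(T)\partial_xh)(\widehat X(T),\alpha(T)),
\end{aligned}\right.
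\end{equation}
where $\nabla_zH$ represents the $z$-derivative with respect to $\langle\cdot,\cdot\rangle_{\alpha(t-)}$.

Let $\bX=(X,Y,Z)$, with values in $\mathbb X=\R^2\times\mathbb K$. Insert in $H$ the regime, the opponent's control and the adjoint processes $(A,p,q)$. What remains is a random function $\widehat H_t:\mathbb X\times U\to\R$ of the state and the player's own control. We write $\nabla$ for the derivative in the state. When one player is fixed, $u$ and $\widehat u$ denote her own controls.

\begin{defi}
The player's control $\widehat u$ is \emph{extremal} if the following conditions hold.
\begin{enumerate}
\item[(A1)] The functions $\psi$ and $x\mapsto\varphi(x,\alpha(T))+A(T)h(x,\alpha(T))$ are concave a.s.
\item[(A2)] For a.e.\ $t$ and every $w\in U$,
\[
E[\widehat H_t(\widehat\bX(t),\widehat u(t))\,|\,\mathcal E_t]\ge E[\widehat H_t(\widehat\bX(t),w)\,|\,\mathcal E_t]\quad\text{a.s.}
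\]
\item[(A3)] For any deviation of this player, let $\Delta$ denote the resulting change of a quantity. Then $L=p\,\Delta X-A\,\Delta Y$ is integrable at $0$ and $T$, its local martingale part is a martingale, and $E\int_0^T\|F_t\|\,\dd t<\infty$, where
\[
F_t(s,w)=\widehat H_t(\widehat\bX(t)+s\Delta\bX(t),w),\qquad \|F\|=\max_{[-1,1]\times U}(|F|+|\partial_sF|).
\]
\end{enumerate}
\end{defi}

Let $\mathbb V$ be a separable Hilbert space. A \emph{class on $\mathbb V\times U$} is a nonempty set $\HH$ of functions $H:\mathbb V\times U\to\R$ such that $H$ and $\nabla H$ are continuous. We regard a class on $\R\times U$ also as a class on $\mathbb X\times U$ whose members do not depend on $(y,z)$.

\begin{problem}\label{prob}
Call a class $\HH$ \emph{sufficient} if, in every game and for every subfiltration, each extremal control with $\widehat H_t\in\HH$ for a.e.\ $(t,\omega)$ is a best response. Describe the sufficient classes.
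\end{problem}

The classical hypotheses of Mangasarian and Arrow are both of the form $\widehat H_t\in\HH$. A class may also consist of one function. Problem \ref{prob} then asks whether this particular Hamiltonian guarantees optimality.

\section{A stochastic maximum principle under partial information and its converse}\label{sec:mp}

For a class $\HH$, we say that $w\in U$ \emph{dominates} $u\in U$ if $H(x,w)\ge H(x,u)$ for all $H\in\HH$ and all $x$.

\begin{defi}
We consider three properties of a class $\HH$ on $\mathbb V\times U$.
\begin{enumerate}
\item[(M)] \emph{Mixture condition.} For all $N\ge1$, $H_1,\dots,H_N\in\HH$ (repetitions allowed) and $\mu_1,\dots,\mu_N\ge0$, the function
\begin{equation}\label{mix}
V(x_1,\dots,x_N)=\max_{u\in U}\sum_{n=1}^N\mu_nH_n(x_n,u)
\end{equation}
is concave on $\mathbb V^N$.
\item[(F)] \emph{Common midpoints.} For all $u,u'\in U$ there is $w\in U$ such that
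\begin{equation}\label{mid}
H\Big(\frac{x+x'}2,w\Big)\ge\frac{H(x,u)+H(x',u')}2\qquad\text{for all }H\in\HH,\ x,x'\in\mathbb V.
\end{equation}
\item[(C)] \emph{Concavity after a change of control.} There are a convex subset $S$ of a real vector space and a map $\Gamma:S\to U$ such that $(x,s)\mapsto H(x,\Gamma(s))$ is concave for every $H\in\HH$, and every control is dominated by a point of $\Gamma(S)$.
\end{enumerate}
\end{defi}

We always have (C)$\Rightarrow$(F)$\Rightarrow$(M). For the first implication, let $\Gamma(s)$ and $\Gamma(s')$ dominate $u$ and $u'$, and take $w=\Gamma((s+s')/2)$. For the second, apply \eqref{mid} to maximizers at two points of $\mathbb V^N$. This shows that the continuous function $V$ is midpoint concave.

Arrow's condition is (M) with $N=1$. Equivalently, it is (F) with $w$ allowed to depend on $H$, $x$ and $x'$. Mangasarian's condition is (F) with $w=(u+u')/2$.

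\subsection{A sufficient maximum principle}

\begin{thm}[Sufficient maximum principle]\label{thm:suff}
Every class on $\mathbb X\times U$ with property \textup{(M)} is sufficient. In particular, if both controls of a pair are extremal and each player's Hamiltonian stays in a class with property \textup{(M)}, then the pair is a Nash equilibrium.
\end{thm}

For Hamiltonians of the forward state, no other class is sufficient. To see this, it is enough to hide the regime during an arbitrarily short period.

\begin{thm}[Converse]\label{thm:conv}
Let $\HH$ be a class on $\R\times U$ without property \textup{(M)}, and let $0<\delta\le T$. There are a game and a deterministic control $\widehat u$ of player $1$ with the following properties.
\begin{enumerate}
\item The chain is stationary, the coefficients are deterministic, and the dynamics are affine in the state and the control. The backward equations are trivial and player $2$ has no influence.
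\item $\widehat H_t\in\HH$ for all $t$.
\item Whenever $\mathcal E^{(1)}_t$ is independent of $\alpha(t)$ for each $t<\delta$, the control $\widehat u$ is extremal but is not a best response.
\end{enumerate}
\end{thm}

\begin{proof}[Proofs]
Both proofs are given in the Appendix.
\end{proof}

\subsection{Equivalent forms of the mixture condition}

We say that $\HH$ \emph{separates controls} if, for all $u\ne w$ in $U$, there are $H\in\HH$ and $x$ with $\nabla H(x,u)\ne\nabla H(x,w)$. For a scalar state and control, it is enough that $\partial_xH(x,\cdot)$ be strictly monotone for one member $H$ and one point $x$.

\begin{thm}[Rigidity]\label{thm:rigid}
Let $\HH$ be a class on $\mathbb V\times U$ that separates controls.
\begin{enumerate}
\item Properties \textup{(M)} and \textup{(F)} are equivalent.
\item If $U$ is an interval, they are also equivalent to \textup{(C)}. One can then take $S=[0,1]$, with $\Gamma$ either constant or continuous and strictly increasing.
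\end{enumerate}
\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{cor}\label{cor}
\leavevmode
\begin{enumerate}
\item Let $U$ be an interval. A class on $\R\times U$ that separates controls is sufficient if and only if it has property \textup{(C)}.
\item In every control dimension, the class of all jointly concave Hamiltonians on $\R\times U$ is sufficient, and no strictly larger class is.
\end{enumerate}
\end{cor}

\begin{proof}
Part (1) combines the three theorems. In (2), the concave class has property (C), so it is sufficient. A larger sufficient class contains the functions $-(x-u^j)^2$, where $u^j$ is the $j$th coordinate of $u$. Hence it separates controls, and it has property (F). It also contains the functions $\pm u^j$, which force $w=(u+u')/2$ in \eqref{mid}. All its members are therefore concave.
\end{proof}

\begin{rem}\leavevmode
\begin{itemize}
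\item Separation cannot be omitted from Theorem \ref{thm:rigid}. On $U=[-1,1]$, the state-independent class $\{u,-u,u^2\}$ has property (M). The controls $1$ and $-1$ have no common midpoint.
\item Arrow's condition is not enough even for a single deterministic Hamiltonian. On $U=[-1,1]$, the function $H=-(u-\sin x)^2$ has $\max_uH=0$. With $\mu_1=\mu_2=1/2$, we get $V=-(\sin x_1-\sin x_2)^2/4$, which is not concave. So Theorem \ref{thm:conv} applies to $\{H\}$.
\end{itemize}
\end{rem}

\section{Applications}\label{sec:app}

\subsection{Application to games with delayed information}

The hypotheses of \cite[Theorem 3.1]{MM} are the following, for $i=1,2$.
\begin{enumerate}
\item[(i)] The functions $h_i$, $\varphi_i$ and $\psi_i$ are concave.
\item[(ii)] Condition \eqref{MMcond} holds for each time and each fixed regime, with the adjoint processes and the opponent's control inserted.
\item[(iii)] The inequality in (A2) holds for all $t$.
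\item[(iv)] The derivative of $g_i$ in the jump integrand $k$ has density greater than $-1$.
\item[(v)] A square-integrability condition holds. Each of its terms has as a factor an adjoint process or a derivative of $H_i$ in the backward variables.
\end{enumerate}

Fix $0<\delta\le T$ and a smooth function $\theta:[0,T]\to[0,1]$, not identically zero, with compact support in $(0,\delta)$. Let $\alpha$ have the states $-1,0,1$, with all transition rates equal to $1$ and $\alpha(0)=0$. Both players have the control set $[-\frac12,\frac12]$ and the information $\mathcal E_t=\mathcal F_{(t-\delta)^+}$. The state satisfies
\begin{equation}\label{exstate}
\dd X(t)=2u_1(t)\,\dd\big(\theta(t)\alpha(t)\big),\qquad X(0)=0.
\end{equation}
In regime $n$, this means $b=2u_1(\theta'-3\theta)n$, $\eta_j=2u_1\theta\,(j-n)$ and $\sigma=\gamma=0$. We take $g_i=h_i=\varphi_i=\psi_i=0$ and
\begin{equation}\label{expay}
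f_1=-e^{-x}\big(1+\theta(t)nu_1\big)^2-x-u_1u_2,\qquad f_2=-(u_2-u_1)^2 .
\end{equation}
The number of jumps of $\alpha$ is Poisson distributed, so all payoffs are finite.

\begin{thm}\label{thm:delay}
In the game \eqref{exstate}--\eqref{expay}, the pair $(0,0)$ satisfies \textup{(i)--(v)}. Along this pair, both Hamiltonians also satisfy Arrow's condition pointwise, and they are concave in the state and in the control separately. Nevertheless, the game has no Nash equilibrium.
\end{thm}

\begin{proof}
Along $(0,0)$ we have $\widehat X=0$ and $\partial_xf_1=\partial_xf_2=0$. Hence all adjoint processes vanish, and (i), (iv) and (v) hold. The two Hamiltonians are
\[
-e^{-x}(1+\theta(t)nw)^2-x\qquad\text{and}\qquad -w^2 .
\]
Both are concave in $x$ and in $w$ separately. Maximizing the first over $w$ gives $-ce^{-x}-x$ with $c>0$, whether the regime is fixed or averaged conditionally. Maximizing the second gives $0$. This proves (ii) and the pointwise Arrow condition.

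For $t\le\delta$, the $\sigma$-field $\mathcal E_t$ is trivial and $E\alpha(t)=0$. So the conditional Hamiltonian of player $1$ at $\widehat X=0$ is $-1-\theta(t)^2w^2E[\alpha(t)^2]$. For $t>\delta$ it equals $-1$. In both cases $w=0$ is a maximizer, as it is for player $2$. This proves (iii).

Write $J_1(u_1,u_2)=K(u_1)-E\int_0^Tu_1u_2\,\dd t$. The term $K(u_1)$ depends only on the restriction of $u_1$ to $[0,\delta]$, which is deterministic. Changing the signs of both $u_1$ and $\alpha$ leaves $X$ and $\theta\alpha u_1$ unchanged. Since $-\alpha$ has the same law as $\alpha$, we get $K(-u_1)=K(u_1)$.

Suppose that $(u_1,u_2)$ is an equilibrium. Optimality for player $2$ gives $u_2=u_1$ a.e. Optimality for player $1$ then gives
\[
0\ge J_1(-u_1,u_2)-J_1(u_1,u_2)=2E\int_0^Tu_1^2\,\dd t .
\]
So $u_1=u_2=0$ a.e., and $J_1=-T$. Now let player $1$ use a constant $c\ne0$, and put $y(t)=c\,\theta(t)\alpha(t)$. Then $X=2y$ and $Ey(t)=0$, so
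\[
J_1(c,0)=-E\int_0^T\big(e^{-y(t)}(1+y(t))\big)^2\dd t>-T.
\]
The inequality holds because $0<e^{-y}(1+y)<1$ for $0<|y|\le\frac12$. This is a contradiction.
\end{proof}

\begin{rem}
Condition \eqref{MMcond} concerns states that are known to the player. The proof in \cite{MM} applies the resulting tangent inequality to $X(t)$ and $\widehat X(t)$, which need not be $\mathcal E_t$-measurable. This objection does not arise under full information, which is the setting of the two applications in \cite{MM}.
\end{rem}

\subsection{Application to two-dimensional controls}

We now show that part (2) of Theorem \ref{thm:rigid} does not extend to the plane. Let $U$ be the closed unit disc of $\R^2$. For $\vartheta\in\R$ and $u=(u^1,u^2)$, put
\[
\ell_\vartheta(u)=\log\Big(\sqrt{1+|u|^2}-u^1\cos\vartheta-u^2\sin\vartheta\Big),
\]
and define
\begin{equation}\label{hypH}
H(x,u)=\min_{\vartheta\in\R}\big\{\vartheta x+2\vartheta^2-\ell_\vartheta(u)\big\},\qquad (x,u)\in\R\times U.
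\end{equation}

\begin{thm}\label{thm:hyp}
The function \eqref{hypH} is real analytic. The class $\{H\}$ separates controls and is sufficient. It does not have property \textup{(C)}, even with a discontinuous map $\Gamma$ or an infinite-dimensional set $S$.
\end{thm}

\begin{proof}
On $U$ we have $\partial_\vartheta^2\ell_\vartheta\le|u|/(\sqrt{1+|u|^2}-|u|)\le1+\sqrt2<4$. The expression in braces is therefore uniformly convex in $\vartheta$. The implicit function theorem shows that $H$ is analytic, and Legendre duality gives
\begin{equation}\label{dual}
\max_{x\in\R}\{H(x,u)-\vartheta x\}=2\vartheta^2-\ell_\vartheta(u).
\end{equation}

Identify $u\in\R^2$ with the point $(\sqrt{1+|u|^2},u)$ of the hyperboloid model of the hyperbolic plane. The $\ell_\vartheta$ are its Busemann functions; see \cite{BH} for this model. The set $U$ is a hyperbolic ball, so it contains the hyperbolic midpoint $u*u'$ of any two of its points. We claim that
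\begin{equation}\label{char}
\ell_\vartheta(w)\le\tfrac12\big(\ell_\vartheta(u)+\ell_\vartheta(u')\big)\ \text{ for all }\vartheta
\quad\Longleftrightarrow\quad w=u*u'.
\end{equation}
The functions $e^{\ell_\vartheta}$ are the Lorentz products with the normalized future null vectors. So an isometry permutes the $\ell_\vartheta$ up to additive constants. In proving \eqref{char} on $\R^2$, we may thus assume that $u=-u'=(c,0)$, in which case $u*u'=0$. The inequality becomes
\[
\ell_\vartheta(w)\le\tfrac12\log(1+c^2\sin^2\vartheta).
\]
It holds for $w=0$. Conversely, $\vartheta=0$ and $\vartheta=\pi$ give $\sqrt{1+|w|^2}\mp w^1\le1$, and adding these yields $w=0$. This proves \eqref{char}.

By \eqref{char} and \eqref{hypH}, inequality \eqref{mid} holds with $w=u*u'$. So $\{H\}$ has property (F), and it is sufficient by Theorem \ref{thm:suff}.

If $w$ dominates $u$, then \eqref{dual} gives $\ell_\vartheta(w)\le\ell_\vartheta(u)$ for all $\vartheta$. Hence $w=u*u=u$. If $\partial_xH(\cdot,u)=\partial_xH(\cdot,w)$, then $H(\cdot,u)-H(\cdot,w)$ is constant. One of the two controls then dominates the other, so $u=w$. Thus $\{H\}$ separates controls.

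Suppose that (C) holds. A control is dominated only by itself, so $\Gamma$ is onto. Partial maximization preserves concavity, so \eqref{dual} shows that every $\ell_\vartheta\circ\Gamma$ is convex. By \eqref{char},
\[
\Gamma\Big(\frac{s+s'}2\Big)=\Gamma(s)*\Gamma(s')\qquad\text{for all }s,s'\in S.
\]
Choose preimages $s_0,s,s'$ of $0,u,u'$. Computing $\Gamma(s_0/2+s/4+s'/4)$ in two ways, we obtain
\begin{equation}\label{distr}
0*(u*u')=(0*u)*(0*u')\qquad\text{for all }u,u'\in U.
\end{equation}
Take $u=(\sinh r,0)$ and $u'=(0,\sinh r)$ with $r>0$ small. On the hyperboloid, a midpoint is the normalized sum of the two points. So $u*u'$ lies at distance $\varrho(r)=\operatorname{artanh}(\tanh r/\sqrt2)$ from $0$, and \eqref{distr} gives $\varrho(r)/2=\varrho(r/2)$. This is impossible, because $\varrho(0)=0$ and $\varrho'(r)=\sqrt2/(2+\sinh^2r)$ is strictly decreasing for $r\ge0$.
\end{proof}

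\section{Conclusion}\label{sec:concl}

For compact convex control sets, we have identified the classes of Hamiltonians of the forward state for which the maximum principle is sufficient under all information structures. If the class separates controls, any two controls must have a midpoint that serves all states at once. For a scalar control, these midpoints can be taken to be ordinary averages in a suitable coordinate on an interval of dominating controls. For a two-dimensional control, they can come from a curved geometry.

Our converse concerns hypotheses of the form $\widehat H_t\in\HH$. It does not exclude criteria that use further features of the problem, such as the expansion of the cost in \cite{ZLX}. Theorems \ref{thm:suff} and \ref{thm:rigid} allow the Hamiltonian to depend on the backward variables, but we have not proved Theorem \ref{thm:conv} in that generality.

\appendix
\section{}

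We use the following observation several times. Let $V$ be concave, and let $F\le V$ be differentiable at an interior point $\xi$ where $F(\xi)=V(\xi)$. Then
\begin{equation}\label{touch}
V(x)\le F(\xi)+\nabla F(\xi)(x-\xi)\qquad\text{for all }x.
\end{equation}
Indeed, for small $s>0$,
\[
V(x)-V(\xi)\le\frac{V(\xi)-V(\xi-s(x-\xi))}s\le\frac{F(\xi)-F(\xi-s(x-\xi))}s,
\]
and we let $s\to0$. It follows that any two such functions $F$ have the same derivative at $\xi$.

\begin{proof}[Proof of Theorem \ref{thm:suff}]
Let $\widehat u$ be extremal and let $u$ be a deviation. Put
\[
\mathcal D_t=\widehat H_t(\bX(t),u(t))-\widehat H_t(\widehat\bX(t),\widehat u(t))-\nabla\widehat H_t(\widehat\bX(t),\widehat u(t))\,\Delta\bX(t).
\]
By It\^o's formula, \eqref{state} and \eqref{adjoint}, the drift of $L=p\,\Delta X-A\,\Delta Y$ is
\[
p\,\Delta b+\langle q,\Delta\Sigma\rangle_\alpha+A\,\Delta g-\partial_xH\,\Delta X-\partial_yH\,\Delta Y-\langle\nabla_zH,\Delta Z\rangle_\alpha=\mathcal D_t-\Delta f .
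\]
Hence, by (A3),
\begin{equation}\label{identity}
J(u)-J(\widehat u)=E\int_0^T\mathcal D_t\,\dd t+E[\Delta\varphi-L(T)]+E[\Delta\psi+L(0)].
\end{equation}
We have
\begin{align*}
\Delta\varphi-L(T)&=\Delta\varphi+A(T)\Delta h-p(T)\Delta X(T),\\
\Delta\psi+L(0)&=\Delta\psi-\psi'(\widehat Y(0))\Delta Y(0).
\end{align*}
Both quantities are nonpositive by (A1). It remains to show that $E\mathcal D_t\le0$ for a.e.\ $t$.

Let $\mathbb B$ be the separable Banach space of functions $F$ on $[-1,1]\times U$ such that $F$ and $\partial_sF$ are continuous, with the norm in (A3). Let $\mathcal Q\subset\mathbb B$ be the closed convex hull of the functions
\[
(s,w)\longmapsto H(x+sx',w),\qquad H\in\HH,\ x,x'\in\mathbb X.
\]
By (M) and passage to uniform limits, $s\mapsto\max_wG(s,w)$ is concave for every $G\in\mathcal Q$.

For a.e.\ $t$, the random element $F_t$ of (A3) is Bochner integrable and belongs to $\mathcal Q$ a.s. The set $\mathcal Q$ is a countable intersection of closed half-spaces. So $G=E[F_t\,|\,\mathcal E_t]$ also belongs to $\mathcal Q$ a.s. Applying (A2) on a countable dense subset of $U$ gives $G(0,\widehat u(t))=\max_wG(0,w)$ a.s. By \eqref{touch},
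\[
G(1,u(t))\le\max_wG(1,w)\le G(0,\widehat u(t))+\partial_sG(0,\widehat u(t)).
\]
Since $u(t)$ and $\widehat u(t)$ are $\mathcal E_t$-measurable, this says that $E[\mathcal D_t\,|\,\mathcal E_t]\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Take a function \eqref{mix} that is not concave. We may assume that $N\ge2$, $\mu_n>0$ and $\sum\mu_n=1$. A function with a supergradient at every point is concave. Hence there are $\xi,d\in\R^N$, a maximizer $\bar u$ of $\sum_n\mu_nH_n(\xi_n,\cdot)$, and $v\in U$ such that
\[
\kappa:=\sum_n\mu_n\big[H_n(\xi_n+d_n,v)-H_n(\xi_n,\bar u)-\partial_xH_n(\xi_n,\bar u)d_n\big]>0 .
\]
After a small change of $v$, we may assume that $v\ne\bar u$. Choose an affine function $\chi$ with $\chi(\bar u)=0$ and $\chi(v)=1$.

\emph{The dynamics.} Let $\alpha$ have $N$ states, rates $\lambda_{nj}=\mu_j$ for $j\ne n$, and the initial law $\mu$. This law is stationary. Put $I=[\delta/3,2\delta/3]$. Choose smooth functions $\rho,\theta$ with values in $[0,1]$, such that $\rho$ has compact support in $(0,\delta)$, $\rho=1$ on $I$, and $\theta$ has compact support in the interior of $I$. Define
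\[
c_n(t,u)=\rho(t)\xi_n+\chi(u)\theta(t)d_n .
\]
Set $x_0=0$, $\sigma=\gamma=0$ and, in regime $n$,
\[
\eta_j=c_j(t,u)-x,\qquad b=\partial_tc_n(t,u)+\sum_{j\ne n}\lambda_{nj}\eta_j .
\]
Between jumps, $X$ has velocity $\partial_tc_n(t,u(t))$. At a jump into $j$, it is reset to $c_j(t,u(t))$. So $X$ is bounded, uniformly over all controls. If $u$ is constant on $I$, then $X(t)=c_{\alpha(t)}(t,u(t))$.

\emph{The candidate and the payoff.} Put $H^t_n=H_n$ for $t<\delta$, and $H_n^t=H_1$ for $t\ge\delta$. Let $\widehat u(t)$ be a Borel selection of maximizers of $\sum_n\mu_nH_n^t(\rho(t)\xi_n,\cdot)$, with $\widehat u=\bar u$ on $I$. Then $\widehat X(t)=\rho(t)\xi_{\alpha(t)}$. Let $(p_n)$ solve the linear system
\[
p_n'+\sum_{j\ne n}\lambda_{nj}(p_j-p_n)=-\partial_xH_n^t(\rho(t)\xi_n,\widehat u(t)),\qquad p_n(T)=0 .
\]
Give player $1$ the running payoff
\[
f(t,x,n,u)=H_n^t(x,u)-p_n(t)\,b-\sum_{j\ne n}\lambda_{nj}(p_j(t)-p_n(t))\,\eta_j .
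\]
All other payoff and backward coefficients are zero. Take $A=0$ and $p(t)=p_{\alpha(t)}(t)$. Let $q$ have the regime components $p_j(t)-p_{\alpha(t-)}(t)$, its other components being zero. With these processes, $\widehat H_t=H^t_{\alpha(t-)}\in\HH$, and It\^o's formula shows that they solve \eqref{adjoint}.

Condition (A1) is trivial, and (A3) follows from boundedness. For $t<\delta$, independence gives
\[
E[\widehat H_t(\widehat X(t),w)\,|\,\mathcal E^{(1)}_t]=\sum_n\mu_nH_n(\rho(t)\xi_n,w).
\]
For $t\ge\delta$, the function $\widehat H_t(\widehat X(t),\cdot)=H_1(0,\cdot)$ is deterministic. So (A2) holds, and $\widehat u$ is extremal.

\emph{A better control.} Let $u=v$ on $I$ and $u=\widehat u$ elsewhere. The boundary terms in \eqref{identity} vanish, so
\[
J(u)-J(\widehat u)=\int_I\sum_n\mu_n\big[H_n(\xi_n+\theta(t)d_n,v)-H_n(\xi_n,\bar u)-\theta(t)\partial_xH_n(\xi_n,\bar u)d_n\big]\dd t .
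\]
The integrand is bounded independently of $\theta$, and it equals $\kappa$ where $\theta=1$. The integral is therefore positive if we choose $\theta=1$ outside a sufficiently small part of $I$.
\end{proof}

The proof of Theorem \ref{thm:rigid} needs a lemma on functions of one variable.

\begin{lem}\label{lem:conc}
Let $\mathcal G$ be a convex cone of continuous quasi-concave functions on $[a_0,a_1]$, where $a_0<a_1$. Suppose that the points that are the unique maximizer of some member are dense. Then there is an increasing homeomorphism $\phi:[a_0,a_1]\to[0,1]$ such that $G\circ\phi^{-1}$ is concave for every $G\in\mathcal G$.
\end{lem}

\begin{proof}
\emph{Step 1.} Let $[l_G,r_G]$ be the set of maximizers of $G\in\mathcal G$. By quasi-concavity, $G$ is nondecreasing on $[a_0,l_G]$. Suppose that it is constant on $[u_1,u_2]$, where $u_1<u_2<l_G$. Choose $F\in\mathcal G$ with a unique maximizer $v\in(u_1,u_2)$. For small $\varepsilon>0$, the function $G+\varepsilon F$ is smaller at $u_2$ than at both $v$ and $l_G$. This contradicts quasi-concavity. So $G$ is strictly increasing on $[a_0,l_G]$. In the same way, it is strictly decreasing on $[r_G,a_1]$.

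\emph{Step 2.} Call a continuous nondecreasing function on $[a_0,a_1]$ \emph{good} if, for every $F\in\mathcal G$, it is a concave function of the coordinate $-F$ on $[r_F,a_1]$. We claim that $\overline G(u)=G(\min(u,l_G))$ is good for every $G\in\mathcal G$.

If $l_G\le r_F$, then $\overline G$ is constant on $[r_F,a_1]$. Otherwise, write $G=\beta(-F)$ on $[r_F,l_G]$, with $\beta$ strictly increasing. For each $c>0$ we have $G+cF\in\mathcal G$, so $\beta(s)-cs$ is quasi-concave. Taking for $c$ the slope of a chord of $\beta$, we see that $\beta$ lies above that chord. Thus $\beta$ is concave. It remains concave when continued to the right as a constant. This proves the claim.

\emph{Step 3.} Let $\mathcal P$ be the set of good functions that equal $0$ at $a_0$ and $1$ at $a_1$. Whenever $l_G>a_0$, it contains an increasing affine transform of $\overline G$. Let $\phi$ be the pointwise infimum of $\mathcal P$. It is nondecreasing, and it is a concave function of $-F$ on each $[r_F,a_1]$.

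A nondecreasing concave function on a compact interval is continuous except possibly at the left endpoint. Since $r_F$ can be arbitrarily close to $a_0$, the function $\phi$ is continuous on $(a_0,a_1]$. It is continuous at $a_0$ because it lies between $0$ and a member of $\mathcal P$. Hence $\phi\in\mathcal P$.

Since $l_G$ can be arbitrarily close to $a_1$, comparison with the transforms of $\overline G$ gives $\phi<1$ on $[a_0,a_1)$. If $\phi$ were constant on a nondegenerate subinterval, concavity and monotonicity would keep it constant up to $a_1$. This is impossible, so $\phi$ is an increasing homeomorphism onto $[0,1]$.

\emph{Step 4.} Fix $G\in\mathcal G$. On $[r_G,a_1]$, the function $\phi$ is a concave strictly increasing function of $-G$. So $-G$ is a convex function of $\phi$ there.

Suppose that $G$ is not a concave function of $\phi$ on $[a_0,l_G]$. Then it lies strictly below a chord between some $u_1<u_2\le l_G$. This chord has positive slope. Hence an increasing affine transform $\omega$ of $\overline G$ equals $\phi$ at $u_1$ and $u_2$, and is smaller than $\phi$ in between.

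Replace $\phi$ by $\omega$ on $[u_1,u_2]$. The new function is continuous and nondecreasing, and has the same values at $a_0$ and $a_1$. In any coordinate $-F$ on $[r_F,a_1]$, it is concave on each of at most three pieces, by Step 2. The replacement can only lower the right slope at $u_1$ and raise the left slope at $u_2$. So the new function is also concave across those junctions that lie in $(r_F,a_1)$. It belongs to $\mathcal P$, which contradicts the definition of $\phi$.

Thus $G\circ\phi^{-1}$ consists of an increasing concave part, a constant part and a decreasing concave part, some possibly degenerate. It is therefore concave.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
Assume (M). Let $\mathcal C$ be the closed convex cone in $C(U)$ generated by the functions $H(x,\cdot)$, with $H\in\HH$ and $x\in\mathbb V$. Freezing some variables in \eqref{mix} and passing to uniform limits, we find that
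\begin{equation}\label{mix2}
(x_1,\dots,x_N)\longmapsto\max_{u\in U}\Big[F(u)+\sum_n\mu_nH_n(x_n,u)\Big]\quad\text{is concave for every }F\in\mathcal C.
\end{equation}

\emph{Step 1: breaking ties.} The open sets $\{(u,w):\nabla H(x,u)\ne\nabla H(x,w)\}$ cover the complement of the diagonal in $U^2$. Countably many of them suffice, say those given by the pairs $(H^j,\xi^j)$. Choose $c_j>0$ so small that
\[
R=\sum_jc_jH^j(\xi^j,\cdot)
\]
converges absolutely in $C(U)$ and $|R|\le1$. Put $\mathcal C^+=\{F+\varepsilon R:F\in\mathcal C,\ \varepsilon>0\}$. This is a convex subset of $\mathcal C$.

Let $u$ and $w$ maximize $G=F+\varepsilon R\in\mathcal C^+$. For each $j$, the function $G_j=G-\varepsilon c_jH^j(\xi^j,\cdot)$ belongs to $\mathcal C$. By \eqref{mix2}, $x\mapsto\max_U[G_j+\varepsilon c_jH^j(x,\cdot)]$ is concave. The two differentiable functions obtained by inserting $u$ and $w$ touch it from below at $\xi^j$. Hence $\nabla H^j(\xi^j,u)=\nabla H^j(\xi^j,w)$ for all $j$, and so $u=w$.

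Thus each $G\in\mathcal C^+$ has a unique maximizer $\am(G)$. By compactness of $U$, the map $\am$ is continuous. Let $U^+=\am(\mathcal C^+)$, and let $U^0$ be its closure. Both sets are connected. Every $F\in\mathcal C$ attains its maximum over $U$ in $U^0$, namely at any limit point of $\am(F+\varepsilon R)$ as $\varepsilon\to0$.

\emph{Step 2: common midpoints exist in $U^0$.} Fix $u,u'\in U$ and finitely many triples $(H_n,x_n,x_n')$. Put
\[
F_n(w)=H_n\Big(\frac{x_n+x_n'}2,w\Big)-\frac{H_n(x_n,u)+H_n(x_n',u')}2 .
\]
By (M), $\max_U\sum_n\mu_nF_n\ge0$ for every probability vector $\mu$. Hence, for $\varepsilon>0$,
\[
W(\mu):=\max_U\Big[\sum_n\mu_nF_n+\varepsilon R\Big]\ge-\varepsilon .
\]
By Step 1, the maximizer $w(\mu)\in U^+$ is unique and continuous in $\mu$. Let $\mu^*$ minimize $W$ on the simplex. Let $\mu^s=(1-s)\mu^*+se_n$, where $e_n$ is the $n$th vertex and $0<s<1$. Then
\[
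W(\mu^*)\le W(\mu^s)\le(1-s)W(\mu^*)+s\,(F_n+\varepsilon R)(w(\mu^s)).
\]
So $F_n(w(\mu^s))\ge-2\varepsilon$. Letting $s\to0$ gives $F_n(w(\mu^*))\ge-2\varepsilon$ for all $n$. Letting $\varepsilon\to0$ along a subsequence, we find a point of $U^0$ where all the $F_n$ are nonnegative.

By the finite intersection property, some $w\in U^0$ satisfies \eqref{mid} for all $H$, $x$ and $x'$. This proves part (1). Taking $u'=u$ and $x'=x$, we also see that every control is dominated by a point of $U^0$.

\emph{Step 3: $H(\cdot,u)$ is concave for $H\in\HH$ and $u\in U^0$.} Let $G\in\mathcal C^+$ and $\xi\in\mathbb V$, and put $u_\varepsilon=\am(G+\varepsilon H(\xi,\cdot))$. Apply \eqref{touch} to the concave function $\max_U[G+\varepsilon H(x,\cdot)]$ and its minorant $G(u_\varepsilon)+\varepsilon H(x,u_\varepsilon)$. This gives
\begin{equation}\label{tang}
H(x,u)\le H(\xi,u)+\nabla H(\xi,u)(x-\xi)\qquad\text{for all }x,
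\end{equation}
with $u=u_\varepsilon$. As $\varepsilon\to0$, we have $u_\varepsilon\to\am(G)$. So \eqref{tang} holds for all $u\in U^+$, and by continuity for all $u\in U^0$.

From now on, let $U$ be an interval. Then $U^+$ is an interval and $U^0=[a_0,a_1]$. If $a_0=a_1$, Steps 2 and 3 give (C) with $\Gamma$ constant. So assume that $a_0<a_1$.

\emph{Step 4: the members of $\mathcal C$ are quasi-concave on $U^0$.} Let $G\in\mathcal C^+$, and let $\am(G)<v<w$ with $w=\am(F)$ and $F\in\mathcal C^+$. By continuity, $v=\am((1-s)G+sF)$ for some $s\in(0,1)$. Since $F(v)<F(w)$, we must have $G(v)>G(w)$. The same argument applies to the left of $\am(G)$. So $G$ is quasi-concave on $U^+$, and hence on $U^0$. Each member of $\mathcal C$ is a uniform limit of such functions.

\emph{Step 5: partial conjugates.} For $H\in\HH$, a compact segment $I\subset\mathbb V$ and a continuous linear form $p$ on $\mathbb V$, put
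\[
G_{H,I,p}(u)=\max_{x\in I}\{H(x,u)-p(x)\}.
\]
Let $\mathcal G$ be the convex cone in $C(U^0)$ generated by these functions and by $\mathcal C$. We claim that every $G\in\mathcal G$ is quasi-concave.

We can write $G(u)=\max_{\mathbf x\in\mathbf I}\Psi(\mathbf x,u)$, where $\mathbf I$ is a product of segments and
\[
\Psi(\mathbf x,u)=F(u)+\sum_n\mu_n\big[H_n(x_n,u)-p_n(x_n)\big],\qquad F\in\mathcal C,\ \mu_n\ge0 .
\]
Suppose that $u<v<w$ in $U^0$ and $G(v)<c<\min(G(u),G(w))$. By Step 1, the maxima of $\Psi(\mathbf x,\cdot)$ over $U^0$ and over $U$ coincide. So, by \eqref{mix2}, the set
\[
\Big\{\mathbf x\in\mathbf I:\max_{U^0}\Psi(\mathbf x,\cdot)>c\Big\}
\]
is convex. It is the union of two nonempty relatively open sets: the set where the maximum over $[a_0,v]$ exceeds $c$, and the set where the maximum over $[v,a_1]$ does. These are disjoint, because $\Psi(\mathbf x,v)\le G(v)<c$ and $\Psi(\mathbf x,\cdot)$ is quasi-concave by Step 4. A convex set is connected, so we have a contradiction. This proves the claim.

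\emph{Step 6: conclusion.} The unique maximizers of members of $\mathcal G$ include $U^+$, which is dense in $U^0$. Let $\phi$ be given by Lemma \ref{lem:conc}, and put $\Gamma=\phi^{-1}$. For $x\in I$ and $s\in[0,1]$,
\[
H(x,\Gamma(s))=\min_p\big\{G_{H,I,p}(\Gamma(s))+p(x)\big\}.
\]
Indeed, every term on the right is at least $H(x,\Gamma(s))$, and \eqref{tang} gives equality for $p=\nabla H(x,\Gamma(s))$. Each term is concave in $(x,s)$. So $H(x,\Gamma(s))$ is concave on $I\times[0,1]$ for every segment $I$, and hence on $\mathbb V\times[0,1]$. By Step 2, every control is dominated by a point of $U^0=\Gamma([0,1])$. This is (C).

The implications (C)$\Rightarrow$(F)$\Rightarrow$(M) were shown in Section \ref{sec:mp}.
\end{proof}

\end{document}
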